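# Fuzzy ART Beyond One List Presentation: Exact Counts, and Linear and Exponential Learning Times for Binary Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract**—*We study the number $N$ of list presentations that Fuzzy ART with fast learning needs for complement-coded binary patterns of dimension $M$, in the worst case over lists, orders, and fixed tie-breaking rules. Huang, Georgiopoulos, and Heileman proved that $N=1$ when $\alpha\le\rho/(1-\rho)$. We give a necessary and sufficient condition for $N=1$, and we compute $N$ exactly whenever $\alpha\le2\rho/(1-\rho)$. For fixed $\alpha$ and $\rho$, with $\gamma=\alpha/(1+\alpha)$, we prove that $N=\Theta(M)$ if $\gamma^2\le\rho<\gamma$ and that $N=2^{\Theta(M)}$ if $0<\rho<\gamma^2/(1+\gamma)$. Both ranges widen for large $\alpha$; an interval between them remains undecided. For $\rho=1-K/M$ and $\alpha=aM$, with $K$ and $0<a<2$ fixed, we obtain a complete dichotomy: $N$ is exponential if $K\ge4\lceil1/a\rceil+2$ and polynomially bounded otherwise.*

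**Keywords**—Adaptive resonance theory, Fuzzy ART, Clustering, Fast learning, Weight stabilization, Worst-case analysis.

## 1. INTRODUCTION

Fuzzy ART is the clustering network of Carpenter, Grossberg, and Rosen (1991), who showed that with fast learning it learns a list in one presentation as the choice parameter $\alpha$ tends to zero. Huang, Georgiopoulos, and Heileman (1995, Theorem 6.1) made this quantitative for binary patterns: one presentation suffices if $\alpha\le\rho/(1-\rho)$, where $\rho$ is the vigilance. They also proved that $K$ presentations suffice when the parameters allow $K+1$ template sizes and $1\le K\le4$, with extra assumptions for $K=4$. They noted the apparent pattern but stopped short of conjecturing that it continues.

Later work examined the order of search (Georgiopoulos, Fernlund, Bebis, & Heileman, 1996) and the geometry of categories (Anagnostopoulos & Georgiopoulos, 2002). The closest later result is the bound of Georgiopoulos, Dagher, Heileman, and Bebis (1999) on the number of list presentations when $\alpha$ is very large. For ART1, see Georgiopoulos, Heileman, and Huang (1991, 1992), and for a survey see Brito da Silva, Elnabarawy, and Wunsch (2019). To our knowledge, the published literature does not determine the worst case for Fuzzy ART between very small and very large $\alpha$.

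This paper addresses that range for binary patterns and fast learning. Theorem 5.2 turns the one-presentation theorem into an exact formula. Theorem 5.3 shows that for fixed parameters the one-presentation region is bordered by a region of linear learning time, beyond which lies a region of exponential learning time. Theorem 5.4 and Proposition 5.2 treat a bounded number of template sizes and show that the pattern mentioned above fails already at $K=5$. The necessary template properties and access properties are developed in Sections 3 and 4.

## 2. PRELIMINARIES—NOTATION

Throughout, $M\ge2$, $\alpha>0$, $0\le\rho\le1$, learning is fast, and an uncommitted node is always available. A *pattern* is a subset $x$ of $\{1,\dots,M\}$. We identify it with its indicator vector, and it is presented as $\mathbf I=(x,x^c)$.

As in Carpenter et al. (1991), we view a template $\mathbf W$ as a *box*, namely the smallest subcube $A$ of $\{0,1\}^M$ containing the patterns it has coded. The box has $|\mathbf W|$ fixed coordinates and $\dim A=M-|\mathbf W|$ free ones. We write $A\vee x$ for the smallest box containing $A$ and $x$, and $A\vee B$ likewise. Let $u(x,A)$ and $d(x,A)$ count the fixed coordinates of $A$ on which $x$ agrees and disagrees with $A$, respectively. Thus $d$ is the Hamming distance to $A$, and

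$$u(x,A)=|\mathbf I\wedge\mathbf W|=M-\dim(A\vee x).$$

The choice function is

$$T(x,A)=\frac{u}{\alpha+u+d}=1-\frac{\alpha+d}{\alpha+M-\dim A}.\tag{1}$$

We say that $A$ *accepts* $x$ if $u\ge\rho M$ and $T(x,A)\ge M/(\alpha+2M)$, the latter being the choice value of an uncommitted node. Otherwise $A$ *refuses* $x$. If every box refuses $x$, a new node is committed with box $\{x\}$. If not, the accepting box $A$ with the largest $T$ codes $x$ and becomes $A\vee x$. When $x\notin A$, we say that $x$ *enlarges* $A$. Ties between committed nodes are broken by a ranking fixed in advance, the usual one being by lowest index.

Let $N=N(M,\alpha,\rho)$ be the least $n\ge1$ such that no weight changes after the $n$th list presentation, for every list, every choice of orders within the presentations, and every ranking. "List $t$" means the $t$th list presentation. All our lower bounds use cyclic presentations.

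The following integers recur:

$$m=\left\lceil\max\left\{\rho M,\frac{(\alpha+1)M}{\alpha+M}\right\}\right\rceil,\qquad K=M-m,\qquad J=1+\min\left\{K,\left\lfloor\frac{M^2}{\alpha+2M}\right\rfloor\right\},$$

$$f(h)=h-\left\lceil\frac{M-h}{\alpha}\right\rceil,\qquad q=f(K)=K-\lceil m/\alpha\rceil,\qquad p=f(q).$$

The function $f$ is increasing, and $p<q<K$. We also put $\gamma=\alpha/(1+\alpha)$.

## 3. TEMPLATE PROPERTIES

Lemmas 3.1 and 3.2 restate Propositions 3.1 and 3.2 of Huang et al. (1995) in the form we need. Lemma 3.3 shows how to make the network create prescribed boxes.

**LEMMA 3.1.** *No box has dimension above $K$, and a box $A$ refuses $x$ if $\dim(A\vee x)>K$ or $u(x,A)<d(x,A)$. It accepts $x$ if $\dim(A\vee x)\le K$ and $d(x,A)\le1$.*

*Proof.* By eqn (1), acceptance is equivalent to

$$u\ge\max\{\rho M,\ M(\alpha+d)/(\alpha+M)\}.$$

For $d\ge1$ this forces $u\ge m$, so no enlargement exceeds dimension $K$. It also forces $u\ge d$, because $d\le M$. For $d\le1$ it follows from $u\ge m$. ■

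In particular, a box accepts its own members. Every pattern lies in a box after list 1, so all nodes are committed in list 1. There are at most $2^M$ nodes, and each is enlarged at most $K$ times. A list presentation without change is followed by no further change. Hence

$$N\le1+K2^M.\tag{2}$$

**LEMMA 3.2.** *If $A$ and $B$ are boxes of two different nodes, each taken at any time after list 1, then $\dim(A\vee B)\ge J$.*

*Proof.* The pattern $y$ that committed the later node was refused by the box $A_0$ that the earlier node had at that time. If $u(y,A_0)<\rho M$, then $\dim(A_0\vee y)\ge K+1$. Otherwise $u/(\alpha+M)\le T<M/(\alpha+2M)$, which gives $\dim(A_0\vee y)>M^2/(\alpha+2M)$. Finally, $A\vee B$ contains $A_0\vee y$. ■

Given a box $A$ and a chosen *corner* $y\in A$, the *frame* of $A$ is $y$ followed by its $\dim A$ neighbors in $A$.

**LEMMA 3.3 (Planting).** *Let $A_1,\dots,A_n$ have dimensions at most $K$ and corners $y_1,\dots,y_n$. Suppose that for each $j<i$, either*

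*(i) $A_j$ refuses every pattern in the frame of $A_i$, or*

*(ii) $\dim(A_j\vee y_i)\ge K+1$ and $d(y_i,A_j)\ge3$.*

*Then presenting the frames in order to an untrained network creates exactly $A_1,\dots,A_n$.*

*Proof.* All earlier boxes refuse $y_i$, so $y_i$ commits a node. Each further pattern of its frame is at distance 1 from the new box, which accepts it with $T\ge m/(\alpha+m+1)$. An earlier box either refuses that pattern or has $u\le m$ and $d\ge2$, and hence $T\le m/(\alpha+m+2)$. ■

For a pattern $x$ containing the element 1, the *tile* of $x$ is the box that agrees with $x$ on $\{1,\dots,m\}$ and is free elsewhere. We take $x\cup\{m+1,\dots,M\}$ as its corner. A tile has dimension $K$, so it refuses every pattern outside it, including every pattern that lacks the element 1. Distinct tiles are disjoint. Thus any family of tiles can be planted, and tiles never change afterward.

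## 4. ACCESS PROPERTIES

Lemma 4.1 describes when a pattern leaves a box that contains it. It is the comparison underlying Theorem 6.1 of Huang et al. (1995). Lemma 4.2 limits the ways in which an idle box can begin to grow again.

**LEMMA 4.1.** *Let $x$ lie in a current box $A$ of dimension $h$, and let $B$ be a current box with $d=d(x,B)\ge1$ and $v=\dim(B\vee x)$. Then $T(x,B)-T(x,A)$ has the sign of*

$$\alpha(h-v)-d(M-h).\tag{3}$$

*If (3) is nonnegative, $B$ accepts $x$. If $x$ enlarges $B$, then (3) is nonnegative, and consequently*

$$v\le f(h)\le q,\qquad d\le\alpha K/m.$$

*Proof.* Cross-multiplying $T(x,B)=(M-v)/(\alpha+M-v+d)$ and $T(x,A)=(M-h)/(\alpha+M-h)$ gives (3). The box $A$ accepts $x$. If (3) is nonnegative, then $v<h$ and $T(x,B)\ge T(x,A)$, so $B$ accepts $x$ too. If (3) is negative, $B$ cannot code $x$. The last bounds follow from $d\ge1$ and $h\le K$. ■

Thus every enlargement after list 1 produces a dimension between 1 and $q$.

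**LEMMA 4.2.** *Consider two presentations of $x$, both after list 1. Suppose that at the second, $x$ enlarges $B$ to dimension $v$, and that $B$ has not changed since just before the first. Let $A'$ be the box of the node that coded $x$ at the first presentation, taken just after that presentation. Then this node changes between the two presentations, and*

$$1\le v\le p,\qquad J-p\le\dim A'\le q-1.$$

*Proof.* The node differs from that of $B$, because $x\notin B$. At the first presentation $B$ accepted $x$ but lost to this node. Coding $x$ does not lower a node's choice value for $x$. If its box were still $A'$ at the second presentation, it would therefore win again. So it has changed, and its new dimension $h$ satisfies $\dim A'<h\le q$.

It still contains $x$, so Lemma 4.1 gives $v\le f(h)\le p$. Since $A'$ and $B\vee x$ share the point $x$, Lemma 3.2 gives $J\le\dim A'+v$. ■

**COROLLARY 4.1.** *Suppose a box changes in list $t\ge3$ but not in list $t-1$. Then its first change in list $t$ produces a dimension at most $p$. Moreover, $p\ge1$ and $p+q>J$.*

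*Proof.* Apply Lemma 4.2 to the pattern making that change and its presentation in list $t-1$. ■

## 5. NUMBER OF LIST PRESENTATIONS

Theorem 5.1 and Proposition 5.1 give upper and lower bounds, which meet in Theorem 5.2. Theorem 5.3 treats fixed $\alpha$ and $\rho$. Theorem 5.4 and Proposition 5.2 treat fixed $K$.

**THEOREM 5.1.** *If $p\le0$ or $p+q\le J$, then $N\le1+\max\{q,0\}$.*

*Proof.* By Corollary 4.1, a box that changes in list $t\ge2$ changes in each of the lists $2,\dots,t$. Its dimension is then at least $t-1$. By Lemma 4.1 it is at most $q$. ■

**PROPOSITION 5.1.** *If $q\ge1$, then $\alpha K\ge\alpha+m$ and*

$$N\ge1+\frac{q}{\lfloor\alpha K/(\alpha+m)\rfloor}.$$

*Proof.* The first assertion is equivalent to $q\ge1$. Put $s_0=0$. While $s_i<q$, let $s_{i+1}$ be the largest integer $v$ with

$$\alpha(K-v)\ge(v-s_i)m.\tag{4}$$

Then $s_i<s_{i+1}\le q$ and $s_{i+1}-s_i\le\alpha K/(\alpha+m)$. The sequence therefore ends at $s_n=q$, with $n\ge q/\lfloor\alpha K/(\alpha+m)\rfloor$.

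Let $x_i=\{1,\dots,s_i\}$. The list consists of the frames of the tiles of $x_1,\dots,x_n$, followed by $x_n,\dots,x_1,\emptyset$. List 1 plants the tiles and finally commits one more node, with box $C=\{\emptyset\}$. Rank this node first.

Only $C$ can change. Every frame pattern has at least $K>q$ elements and $\emptyset\in C$, so no frame pattern enlarges $C$. Suppose that at the start of list $i+2$, where $0\le i<n$, the box $C$ consists of the subsets of $\{1,\dots,s_i\}$. By Lemma 4.1 and the maximality in (4), the patterns $x_n,\dots,x_{i+2}$ stay in their tiles, while $x_{i+1}$ enlarges $C$. The remaining patterns lie in $C$. By induction, $C$ changes in list $n+1$. ■

**THEOREM 5.2.** *For all parameter values, $N=1$ if and only if $\alpha(K-1)<m$. Furthermore, if $\alpha(K-1)\le2m$, and in particular if $\alpha(1-\rho)\le2\rho$, then*

$$N=1+\max\{0,\ K-\lceil m/\alpha\rceil\}.$$

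*Proof.* The inequality $\alpha(K-1)<m$ is equivalent to $q\le0$. The first claim thus follows from Theorem 5.1 and Proposition 5.1.

Now let $\alpha(K-1)\le2m$ and $q\ge1$. Since $M-q>m$, we have $p<K-2m/\alpha\le1$, so Theorem 5.1 applies. Also $\alpha K<2(\alpha+m)$, so the denominator in Proposition 5.1 equals 1.

Finally, $\alpha(1-\rho)\le2\rho$ implies $\alpha K\le2m$, because $K\le(1-\rho)M$ and $m\ge\rho M$. ■

REMARKS. (1) The hypothesis $\alpha\le\rho/(1-\rho)$ of Huang et al. implies $\alpha K\le m$, so their theorem is contained in Theorem 5.2.

(2) Ties matter little. Making (4) strict gives a construction that works for every ranking. It ends at $s_n=q$, or at $q-1$ if $m/\alpha$ is an integer. Thus the formula holds for the lowest-index rule whenever $m/\alpha$ is not an integer. All the lower bounds below hold for every ranking.

To state the next theorem, put

$$\mu=\max\left\{\frac\gamma2,\ \gamma^2-\frac{1-\gamma}2\right\},\qquad \rho_0=\left(\frac1\mu+\frac{1-\gamma}{\gamma^2}\right)^{-1},$$

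$$\rho_1=\min\left\{\gamma^2,\ \max\left\{\frac{\gamma^2}{1+\gamma-\gamma^2},\ \frac{3\gamma^2}{2+2\gamma}\right\}\right\}.$$

Since $\gamma/2\le\mu<\gamma$, we have $\gamma^2/(1+\gamma)\le\rho_0<\gamma^2$.

**THEOREM 5.3.** *Fix $\alpha$ and $\rho$, and let $M\to\infty$.*

*(a) If $\rho\ge\gamma$, then $N=1$.*

*(b) If $\gamma^2\le\rho<\gamma$, or if $\rho_1<\rho<\gamma$, then $N=\Theta(M)$.*

*(c) If $0<\rho<\rho_0$, then $N=2^{\Theta(M)}$.*

*Proof.* Part (a) is Remark (1) above. For $\rho>0$ and large $M$ we have $m=\lceil\rho M\rceil$, so $\alpha K/m=O(1)$.

(b) From $M-f(h)\ge(M-h)/\gamma$ we get $q\le(1-\rho/\gamma)M$ and $p\le(1-\rho/\gamma^2)M$. If $\rho\ge\gamma^2$, then $p\le0$. If $\rho_1<\rho<\gamma^2$, then

$$2-\rho/\gamma-\rho/\gamma^2<\min\{1-\rho,1/2\}=\lim J/M,$$

so $p+q\le J$ for large $M$. In both cases Theorem 5.1 gives $N=O(M)$. Since $q=(1-\rho/\gamma)M+O(1)$, Proposition 5.1 gives $N=\Omega(M)$.

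(c) The upper bound is eqn (2). For the lower bound we build exponentially many generations of boxes. Each box waits for its own *trigger* pattern. Once triggered, a generation grows to contain the triggers of all later generations except the next one. Only the next generation can therefore start.

*Step 1: Constants.* For $\omega>0$ and $\varepsilon\ge0$, put

$$\zeta=1-(1-\gamma)\omega-\varepsilon,\qquad\chi=\frac{\gamma^2\omega}{\zeta}+\frac{1-\gamma}2.$$

At $\omega=\rho/\gamma^2<1$ and $\varepsilon=0$, the hypothesis $\rho<\rho_0$ reads $\rho/\zeta<\mu$. This says that $\chi<\max\{1/2,\gamma^2\}=\max\{1/2,\rho/\omega\}$. By continuity we can fix $\omega$ and $\varepsilon>0$ such that

$$\rho/\gamma^2<\omega<1-\varepsilon,\qquad\chi<\max\{1/2,\rho/\omega\},\tag{5}$$

and such that $\alpha(\omega-\rho)/\rho$ is not an integer. This last number exceeds 1; let $D\ge1$ be its integer part. Note that $\rho<\gamma\omega<\zeta$.

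Partition $\{4,\dots,M\}$ into sets $Y,\Lambda,Z$ with $|Y|=\lfloor(1-\gamma)\omega M\rfloor$ and $|\Lambda|=\lfloor\varepsilon M\rfloor$, so that $|Z|=\zeta M+O(1)$. Put

$$U=\lfloor\alpha(|Y|+1)\rfloor+1,\qquad h=M-U,\qquad b=h-|Y|-2.$$

Then $U=\gamma\omega M+O(1)$ and $M-b=\omega M+O(1)$. Since $\alpha(\gamma\omega-\rho)>\rho$, for large $M$ we have

$$\alpha(K-h-1)>m,\qquad Dm<\alpha(K-b-D-1)<(D+1)m.\tag{6}$$

*Step 2: Random choices.* Let $n=\lfloor2^{cM}\rfloor$. Choose subsets $\lambda_0,\dots,\lambda_n$ of $\Lambda$ uniformly and independently. For $0\le g<n$, *generation* $g$ has one node $\nu=(g,i)$ for each $i\in\lambda_g\triangle\lambda_{g+1}$. For each node choose, uniformly and independently, a subset $y_\nu\subseteq Y$ and a subset $E_\nu\subseteq Z$ of size $U-2$. Put $F_\nu=Z\setminus E_\nu$.

Given $\delta>0$, we require two properties.

(A) Whenever $g+2\le g'\le n$, the sets $\lambda_g$ and $\lambda_{g'}$ agree at some $i\in\lambda_g\triangle\lambda_{g+1}$.

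(B) For $\nu\ne\nu'$, the numbers $|E_\nu\cap E_{\nu'}|$ and $|y_\nu\triangle y_{\nu'}|$ are within $\delta M$ of their means. These means are $(\gamma\omega)^2M/\zeta+O(1)$ and $|Y|/2$.

Each instance of (A) fails with probability $(3/4)^{|\Lambda|}$. A binomial or hypergeometric count with at most $M$ trials deviates from its mean by $\delta M$ or more with probability at most $2e^{-2\delta^2M}$ (Hoeffding, 1963). There are $O(n^2M^2)$ conditions, so all of them can be met if $c>0$ is small enough. We fix such a choice, with $\delta$ small in terms of the constants of Step 1.

*Step 3: The list.* The box of $\nu=(g,i)$ will pass through four states.

- *Dormant*, of dimension $b$: it agrees with $y_\nu$ on $Y$, agrees with $\lambda_g$ at $i$, is 0 on $E_\nu\cup\{1,2,3\}$, and is free elsewhere.
- *Primed*, of dimension $b+1$: coordinate 2 is also free.
- *Active*, of dimension $h$: coordinate 1 and all of $Y$ are also free.
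- *Retired*, of dimension $h+1$: coordinate 3 is also free.

Let $Y_j$ consist of the first $j$ elements of $Y$. The *trigger*, *early workers*, and *late worker* of $\nu$ are, respectively,

$$z_\nu=y_\nu\cup\lambda_g\cup\{2\},$$

$$x_{\nu,j}=(y_\nu\triangle Y_j)\cup F_\nu\cup\lambda_g\cup\{1,2\}\qquad(D-1\le j\le|Y|),$$

$$x_\nu^*=x_{\nu,|Y|}\cup\{3\}.$$

The list has five parts, in this order:

1. The frames of the tiles of all workers.
2. The frames of the boxes of all nodes $\nu$, with corners $y_\nu\cup F_\nu\cup\lambda_g$. These boxes are primed in generation 0 and dormant otherwise.
3. The early workers, in order of increasing $j$.
4. The triggers.
5. The late workers.

Tiles refuse the patterns of parts 2 and 4, which lack the element 1. A frame pattern of $\nu$ agrees with the planted box of $\nu'\ne\nu$ on at most

$$|E_\nu\cap E_{\nu'}|+|Y|-|y_\nu\triangle y_{\nu'}|+O(1)\le(\omega\chi+2\delta)M+O(1)$$

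of its $\omega M+O(1)$ fixed coordinates. By (5), either $u<\rho M$ or $u<d$, so the pattern is refused. Lemma 3.3 therefore plants all the boxes.

*Step 4: Frames and workers.* By Lemma 4.1, a pattern lying in some box cannot enlarge a box at distance $\Omega(M)$. In all its states, the box of $\nu'$ is 0 on $E_{\nu'}$.

A frame pattern of a tile contains all but at most one of the elements above $m$. At least $U-2-m=\Omega(M)$ elements of $E_{\nu'}$ are above $m$. A frame pattern or worker of $\nu\ne\nu'$ contains all but at most one element of $F_\nu$. By (B) and $\gamma\omega<\zeta$, we have $|F_\nu\cap E_{\nu'}|=\Omega(M)$. Consequently, frames cause no change after planting, and a worker of $\nu$ is coded either by its tile or by the box of $\nu$.

We compare these two using (3), where the box containing the worker has dimension $K$.

- If $\nu$ is dormant, each of its workers has $d\ge D+1$ and $v\ge b+D+1$. By (6), it stays in its tile.
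- If $\nu$ is primed, $x_{\nu,D-1}$ has $d=D$ and $v=b+D+1$, so it enlarges the box. Each later early worker in turn has $d=1$ and $v\le h$, and does the same. Thus part 3 makes $\nu$ active.
- The late worker is at distance more than $|Y|$ from the primed box and at distance 1 from the active box. By (6), part 5 leaves a primed box unchanged and retires an active one.

*Step 5: Triggers.* Let $T_*$ be the choice value of a dormant box for a pattern at distance 1. By eqn (1), a box that does not contain a pattern has choice value at most $T_*$ for it. Equality holds only for a dormant box at distance 1. The definition of $U$ gives

$$\alpha(|Y|+1)-U<0<\alpha(|Y|+2)-(U-1).$$

By (3), an active box containing a pattern therefore has choice value above $T_*$, and a retired box containing it has choice value below $T_*$. By (B), $z_\nu$ is at distance $\Omega(M)$ from the dormant and primed boxes of all other nodes.

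We claim that for $1\le t\le n-1$, at the start of part 3 of list $t$, generation $t-1$ is primed, all earlier generations are retired, and all later ones are dormant. This holds for $t=1$. Suppose it holds for $t$. Part 3 makes generation $t-1$ active. In part 4 there are three cases.

*Case 1.* A trigger of generation $g'>t$ lies in an active box, by (A). It enlarges nothing.

*Case 2.* A trigger of generation $t$ lies in no active box, because the box of $(t-1,i)$ disagrees with $\lambda_t$ at $i$. Its own dormant box accepts it with choice value $T_*$, and all other accepting boxes have smaller values. So its own box becomes primed.

*Case 3.* A trigger of an earlier generation lies in its own box, of dimension at most $h+1$. It could enlarge only a box of dimension less than $h$, that is, a dormant or primed one. These are all at distance $\Omega(M)$.

Part 5 then retires generation $t-1$, which proves the claim. Generation $n-2$ is nonempty by (A), and it changes in list $n-1$. Hence $N\ge n-1$. ■

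REMARKS. (1) Theorem 5.3 leaves $\rho=0$ and the interval between $\rho_0$ and $\rho_1$ undecided. Since $\rho_1/\rho_0\le1+\gamma$, the end of the linear region is located at $\rho\sim\alpha^2$ as $\alpha\to0$. Also $\rho_0\to1$ as $\alpha\to\infty$, so every $\rho\in(0,1)$ is in the exponential region for large $\alpha$. Table 1 gives numerical values.

(2) The lists in (c) are exponentially long. This is unavoidable, since a list of $P$ patterns is learned within $1+KP$ presentations.

(3) Gadgets that wake one another in sequence also appear in Vattani's (2011) lower bound for $k$-means. Property (A) is a form of the separating systems of Friedman, Graham, and Ullman (1969).

**TABLE 1. The Regions of Theorem 5.3 (Rounded)**

| $\alpha$ | Exponential below $\rho_0$ | Linear above $\rho_1$ | One presentation from $\gamma$ |
|---|---|---|---|
| 0.01 | 0.0000971 | 0.0000980 | 0.00990 |
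| 0.1 | 0.00758 | 0.00826 | 0.0909 |
| 1 | 0.167 | 0.250 | 0.500 |
| 10 | 0.719 | 0.763 | 0.909 |
| 100 | 0.966 | 0.971 | 0.990 |

We turn to the setting of Propositions 6.1–6.4 of Huang et al. (1995), in which the number $K+1$ of template sizes is bounded. Here the boundary of the exponential region can be found exactly.

**THEOREM 5.4.** *Fix an integer $K\ge1$ and a number $0<a<2$, and put $k=\lceil1/a\rceil$. Let $\rho=1-K/M$, $\alpha=aM$, and $M\to\infty$.*

*(a) If $K\le4k+1$, then $N=O(M^K)$.*

*(b) If $K\ge4k+2$, then $N=2^{\Theta(M)}$.*

*Proof.* For large $M$, this $K$ agrees with the one in Section 2, and $J=K+1$. Also $f(h)\le h-k$ for $h\le K$, so $q\le K-k$ and $p\le K-2k$.

(a) Here $J-p\ge p$. Suppose that a node has dimension at least $p$ at some moment of list $t\ge2$. By Corollary 4.1, if it changes in a list $t'>t$, it changes in each of the lists $t+1,\dots,t'$. Hence it does not change after list $t+K$.

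Now let a box $B$ be created or changed in list $t$, and next be changed in list $t'$, first by the pattern $x$. By Lemma 4.2, in each of the lists $t+1,\dots,t'-1$, the node coding $x$ is left with dimension at least $J-p\ge p$ and changes again later. By the preceding paragraph, one node can play this role in at most $K+1$ lists.

All such nodes contain $x$, and by Lemma 3.2 their boxes are distinct. There are thus at most $Q=\sum_{i\le K}\binom Mi$ of them, and $t'-t\le(K+1)Q+1$. Each box is enlarged at most $K$ times, so $N\le1+K((K+1)Q+1)$.

(b) The upper bound is eqn (2). Expression (3) equals $M(a(h-v)-d)+dh$. Only finitely many triples $(h,v,d)$ can occur. For large $M$ and $h\ge1$, it is therefore positive if $d\le a(h-v)$ and negative otherwise. Since $1\le ak<2$, we obtain:

$$\text{if }h-v=k,\text{ then (3) is positive for }d=1\text{ and negative for }d\ge2.\tag{7}$$

Put $b=K-2k-1$, so that $b\ge2k+1$ and $2b\ge K$. Put $R=K+2$. Reserve elements $e_1,\dots,e_k$, and reserve disjoint blocks $P_{j,i}$ for $j$ modulo $R$ and $0\le i\le k$, with

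$$|P_{j,0}|=b,\qquad|P_{j,i}|=K-k+i\quad(i\ge1).$$

This uses $O(1)$ coordinates. The others are *address* coordinates.

We need addresses $z_0,\dots,z_n$, with $n=2^{\Omega(M)}$, such that consecutive ones are adjacent and $|z_j\triangle z_l|\ge\min\{|j-l|,R\}$. These are the snake codes of spread $R$ (Singleton, 1966), and a simple construction suffices. Take a Gray code, replace each bit by $R$ equal coordinates, and carry out each flip one coordinate at a time. On equal or consecutive edges of the Gray code, distance equals index difference. Any other two edges are disjoint, so some bit is constant on both with opposite values. This gives distance at least $R$.

Write $[x;P]=\{x\cup y:y\subseteq P\}$, with corner $x\cup P$. For $1\le j\le n$ and $1\le i\le k$, define

$$C_j=[z_j;P_{j,0}],\qquad x_{j,i}=z_{j-1}\cup P_{j,0}\cup\{e_1,\dots,e_i\},\qquad H_{j,i}=[x_{j,i};P_{j,i}].$$

The list consists of the frames of all $C_j$, then the frames of all $H_{j,i}$, then the groups $G_n,\dots,G_1$, where $G_j=(z_{j-1},x_{j,1},\dots,x_{j,k})$.

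We check condition (ii) of Lemma 3.3. If the first indices of two boxes differ by at least $R$, their addresses differ in at least $K+1$ places. Otherwise the earlier box is 0 on the whole free block of the later one, which has at least 3 elements. The join of the earlier box with the later corner then has both blocks free. For two boxes $C_j,C_l$ it also has a free address coordinate, so its dimension is at least $2b+1>K$. In the remaining cases its dimension is at least $b+K-k+1>K$. Thus all the boxes are planted.

The boxes $H_{j,i}$ have dimension above $q$ and never change. By the estimates just made, the join of $C_j$ with a frame pattern of another box has dimension at least $K>q$. So frames cause no further change. Likewise $C_l$ refuses $x_{j,i}$ for $l\ne j$: either the addresses differ in at least $K+1$ places, or $P_{j,0}$, $P_{l,0}$, and $e_1$ are all free in the join. The pattern $x_{j,i}$ lies in no box $H$ other than $H_{j,i}$.

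We claim that the only changes in list $j$, apart from planting, are made by $G_j$, and that they take $C_j$ to dimension $K-k$.

For $x_{j,i}$, compared between $H_{j,i}$ and $C_j$, we have $h=K-k+i$ and $v=b+1+i$, so $h-v=k$. While $C_j$ is unchanged, $d=i+1\ge2$, and (7) keeps $x_{j,i}$ in $H_{j,i}$. Once $z_{j-1}$ has enlarged $C_j$, the patterns $x_{j,1},\dots,x_{j,k}$ in turn have $d=1$. They enlarge $C_j$ to dimension $b+1+k=K-k$.

In list 1, $z_0$ is at distance 1 from $C_1$. It is farther from every other box, and none of these has smaller dimension. So it enlarges $C_1$, and afterward it lies in $C_1$.

For $j\ge1$, the pattern $z_j$ lies in $C_j$, and it enlarges nothing while $\dim C_j=b$. Once $\dim C_j=K-k$, it can enlarge a box only to dimension at most $b+1$. That box must be an unchanged $C_l$ with $z_l$ adjacent to $z_j$, so $l=j+1$. The same argument shows that $z_0$ causes no further change. The first presentation of $z_j$ after $C_j$ has grown occurs in list $j+1$. At that time $C_j$ is the only box containing $z_j$, so by (7), $z_j$ does enlarge $C_{j+1}$.

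This proves the claim by induction, and $N\ge n$. ■

**PROPOSITION 5.2.** *If $M\ge11$, $\rho=1-5/M$, and $\alpha=M$, then $K=5$ and $N\ge\lfloor M/3\rfloor-1$.*

*Proof.* Here $m=M-5$ and $q=4$. Choose $n=\lfloor(M-6)/3\rfloor$ disjoint triples $\{r_j,s_j,t_j\}$ in $\{2,\dots,m\}$. Put

$$B_j=[\{t_j\};\{r_j,s_j\}],\qquad x_j=\{1,r_j,s_j\}.$$

Present the frames of the tiles of the $x_j$, then the frames of the $B_j$, then $x_1,\dots,x_n,\emptyset$. Lemma 3.3 plants these boxes. The join of $B_j$ with a frame pattern of another box, or with $x_l$ for $l\ne j$, has dimension at least 5. So afterward only $x_j$ and $\emptyset$ can enlarge $B_j$.

For $x_j$, expression (3) equals $10-M<0$ while $B_j$ is unchanged, and equals 5 once $\emptyset$ has enlarged $B_j$. In list 1, $\emptyset$ enlarges one of the $B_j$ to dimension 3. In each later list, the corresponding $x_j$ raises the latest such box to dimension 4. Then $\emptyset$ lies only in boxes of dimension 4, and for each unchanged $B_l$ expression (3) equals 4. So $\emptyset$ enlarges one of these, if any remains. The last change occurs in list $n+1$. ■

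REMARKS. If $1\le K\le4$ and $J=K+1$, then $p+q\le2K-3\le J$, and Theorem 5.1 gives $N\le K$. In this case the cyclic order assumed in Proposition 6.4 of Huang et al. (1995) is unnecessary. With $\alpha=M$, Proposition 5.2 shows that the bound $N\le K$ fails for $K=5$ once $M\ge21$. Theorem 5.4 shows that $N$ is exponential for every fixed $K\ge6$.

## 6. SUMMARY

For binary patterns and fast learning, one list presentation suffices in the worst case exactly when $\alpha(K-1)<m$. Up to $\alpha(K-1)=2m$, the worst-case number is $1+\max\{0,K-\lceil m/\alpha\rceil\}$. For fixed parameters, it is linear in $M$ when $\rho_1<\rho<\gamma$ and exponential when $0<\rho<\rho_0$. The exact boundary within the intervening interval remains open. For $\rho=1-K/M$ and $\alpha=aM$, with $K$ and $0<a<2$ fixed, growth is exponential precisely when $K\ge4\lceil1/a\rceil+2$. These results concern the worst case, and they do not conflict with the rapid stabilization that Huang et al. observed on random lists.

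## REFERENCES

Anagnostopoulos, G. C., & Georgiopoulos, M. (2002). Category regions as new geometrical concepts in Fuzzy-ART and Fuzzy-ARTMAP. *Neural Networks*, **15**, 1205–1221.

Brito da Silva, L. E., Elnabarawy, I., & Wunsch, D. C. (2019). A survey of adaptive resonance theory neural network models for engineering applications. arXiv:1905.11437.

Carpenter, G. A., Grossberg, S., & Rosen, D. B. (1991). Fuzzy ART: Fast stable learning and categorization of analog patterns by an adaptive resonance system. *Neural Networks*, **4**, 759–771.

Friedman, A. D., Graham, R. L., & Ullman, J. D. (1969). Universal single transition time asynchronous state assignments. *IEEE Transactions on Computers*, **C-18**, 541–547.

Georgiopoulos, M., Dagher, I., Heileman, G. L., & Bebis, G. (1999). Properties of learning of a Fuzzy ART Variant. *Neural Networks*, **12**, 837–850.

Georgiopoulos, M., Fernlund, H., Bebis, G., & Heileman, G. L. (1996). Order of search in Fuzzy ART and Fuzzy ARTMAP: Effect of the choice parameter. *Neural Networks*, **9**, 1541–1559.

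Georgiopoulos, M., Heileman, G. L., & Huang, J. (1991). Properties of learning related to pattern diversity in ART1. *Neural Networks*, **4**, 751–757.

Georgiopoulos, M., Heileman, G. L., & Huang, J. (1992). The N-N-N conjecture in ART1. *Neural Networks*, **5**, 745–753.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, **58**, 13–30.

Huang, J., Georgiopoulos, M., & Heileman, G. L. (1995). Fuzzy ART properties. *Neural Networks*, **8**, 203–213.

Singleton, R. C. (1966). Generalized snake-in-the-box codes. *IEEE Transactions on Electronic Computers*, **EC-15**, 596–602.

Vattani, A. (2011). k-means requires exponentially many iterations even in the plane. *Discrete & Computational Geometry*, **45**, 596–616.
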